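# Optimal Mismatching Rates for Deep Stochastic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit agent that trains a non-convex reward model by stochastic gradients can be judged by its *mismatching rate*: the fraction of $T$ rounds in which it disagrees with the greedy policy of a local minimizer of the regression loss. Zhu et al. (2021) bound this rate by $\tilde O(T^{-1/12})$ for strict saddle losses, with a proof that uses a uniform gap between the two best predicted rewards. We determine the optimal rate. A new stage-wise method, using at most one gradient per round, attains $O(\log T/T)$ under a uniform gap and $O(T^{-\theta/(2+\theta)})$ under a margin condition with exponent $\theta$. It knows neither the gap nor the horizon, and it needs neither realizability nor isolated minimizers. We prove matching lower bounds. With weight decay and almost any initialization, the strict saddle and gap assumptions can both be removed for smooth networks, at the rate $T^{-1/3}$ up to an arbitrarily slowly growing factor.

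## Introduction

In a *stochastic contextual bandit* (SCB), an agent repeatedly sees a random context $d_t$, picks one of $K$ actions, and observes the reward of that action only. In *deep SCB*, a neural network $f(d;x)$ predicts the rewards, and stochastic gradient descent (SGD) fits its parameters $x\in\mathbb R^{n_x}$. The loss is non-convex, so the natural target is a local minimizer. The question is how quickly the actions come to agree with the greedy policy of one such minimizer.

Zhu et al. (2021) posed this question and proposed the algorithm SSGD-SCB. Their Theorem 2 gives, with probability $1-\zeta$, a mismatching rate $\tilde O(S^{-1/4})$ after $S$ stages. With their parameters this is $\tilde O(T^{-1/12})$, and no tuning of the bounds in their proof reaches $T^{-1/6}$. Their statement assumes only that the best predicted action is unique. Their proof uses a gap bounded away from zero over all contexts, and we show that some quantitative condition of this kind is necessary.

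SSGD-SCB plays every action with probability $\Omega(t^{-1/4})$ in round $t$, so a much faster rate requires a different method. For logarithmically many mismatches, we will need $n$ exploration rounds to bring the iterate close to its final limit with failure probability $e^{-\Omega(n)}$. Noise must therefore remove the iterate from saddle points very reliably, while almost never moving it between minimizers.

**Contributions.** We propose *anchored stage-wise SGD* (ASGD-SCB).

- Its iterates converge almost surely to a single local minimizer, with an unconditional sub-Gaussian error bound (Theorem 1). The minimizers may form continua, and the model may be misspecified.
- Its expected mismatching rate is $O(\log T/T)$ under a uniform gap and $O(T^{-\theta/(2+\theta)})$ under a margin condition (Theorem 2 and Corollary 1).
- No algorithm does better, even on realizable problems. Uniqueness of the best action alone permits no rate at all (Theorem 3).
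- A parameter-free variant loses an arbitrarily slowly growing factor. On weight-decayed smooth networks it attains $T^{-1/3}$ up to that factor, with no landscape or gap assumption (Theorem 4).

**Related Work.** Regret bounds against the globally optimal policy are known given a regression oracle (Foster and Rakhlin 2020; Simchi-Levi and Xu 2022), or for very wide networks (Zhou, Li, and Gu 2020; Deb et al. 2024). These guarantees do not cover training that ends at a spurious local minimizer. Shen, Zhang, and Zhou (2026) obtain optimal regret with SGD in linear models. Banerjee and Gopalan (2023) prove $O(\sqrt T)$ regret for a class of misspecified instances. When the comparator is the optimal policy, the mismatch count is the *inferior sampling rate* of Goldenshluger and Zeevi (2009) and Rigollet and Zeevi (2010), who study it under margin conditions. Training on uniformly explored rounds only is the approach of Epoch-Greedy (Langford and Zhang 2007).

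In optimization, Ge et al. (2015) and Jin et al. (2017, 2021) show that perturbed gradient methods visit an approximate local minimizer with a prescribed confidence. We borrow the reflection coupling and the "improve or localize" argument of Jin et al. We also use exit from a ball as a test (Fang, Lin, and Zhang 2019), retesting with growing samples (Grossman and Moshkovitz 2016), and geometrically growing SGD epochs (Hazan and Kale 2014).

Rates of convergence to a minimizer are known once the iterates enter and remain in its neighborhood (Mertikopoulos et al. 2020; Fehrman, Gess, and Jentzen 2020; Kassing and Kruse 2026). Ramaswamy and Solanki (2026) connect saddle escape to local convergence under an assumption on the basin entered. We need a bound on the distance to the eventual limit that holds from any start, at confidence exponential in the sample size.

**Organization.** The next two sections give the problem and the algorithm. The section on theoretical analysis states the results, and a short conclusion follows. Proofs are in Appendices A–D.

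## The Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|U\|_{L^2}=(\mathbb EU^2)^{1/2}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

The pairs $(d_t,r_t)$ are i.i.d., with reward vectors $r_t\in[0,1]^K$ and $K\ge2$. The agent sees $d_t$, plays $a_t$, and observes $r_{t,a_t}$. The full-feedback objective is
$$F(x)=\mathbb E\sum_{a=1}^K l_{d,a}(x),\qquad l_{d,a}(x)=(f_a(d;x)-r_a)^2 .$$
Let $X$ be its set of local minimizers, and let $D(x)=\operatorname{dist}(x,X)$. The greedy action is $a(d;x)=\arg\max_a f_a(d;x)$, with ties broken by index. The *gap* $\Delta(d;x)$ is the difference between the two largest entries of $f(d;x)$.

**Definition 1 (Mismatching Rate; Zhu et al. 2021).** Let $\mathcal M_T(p)=\sum_{t\le T}\mathbf 1\{a_t\ne a(d_t;p)\}$. The expected mismatching rate is $\mathbb E\min_{p\in X}\mathcal M_T(p)/T$.

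The count $\mathcal M_T(p)$ also bounds the cumulative regret against the greedy policy of $p$.

**Definition 2 (Weak Strict Saddle).** The function $F$ is $(\alpha,\gamma,\epsilon)$-*weak strict saddle*, for positive $\alpha,\gamma,\epsilon$, if every $x$ satisfies one of the following:

1. $\|\nabla F(x)\|\ge\epsilon$;
2. $\lambda_{\min}(\nabla^2F(x))\le-\gamma$;
3. $\|x-p\|\le\|\nabla F(x)\|/\alpha$ for some $p\in X$.

**Assumption 1.** For all arguments, $\|\nabla f_a(d;x)\|\le G$ and $\|\nabla l_{d,a}(x)\|\le M$.

**Assumption 2.** The objective satisfies $0\le F\le\bar F$, has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and is $(\alpha,\gamma,\epsilon)$-weak strict saddle. Without loss of generality, $\alpha,\gamma\le L$.

**Remark 1.** Zhu et al. use the *strict saddle* property of Ge et al. (2015). Its third case asks that $x$ be within a fixed distance $\delta_0$ of a local minimizer $p$, with $F$ being $\alpha$-strongly convex on the $2\delta_0$-ball around $p$. This implies our third case, which is an error bound in the sense of Luo and Tseng (1993). Under Definition 2, $X$ equals $\{x:\nabla F(x)=0,\ \nabla^2F(x)\succeq0\}$ and is therefore closed.

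**Lemma 1.** The gap $\Delta(d;\cdot)$ is $2G$-Lipschitz. If $a(d;y)\ne a(d;p)$, then $\Delta(d;y)\le2G\|y-p\|$.

The statistical difficulty of the problem will be measured by the condition number
$$\chi=KMG/\alpha .$$

## The Proposed Method

The method keeps a point called the *anchor*. Noise is injected only into temporary copies of the anchor. A copy replaces the anchor only after its escape has been reproduced with larger and larger batches.

**Notations.** The algorithm uses the following constants, which we have not optimized:
$$\begin{aligned}
&\sigma=2KM,\qquad \tau=64/\alpha,\qquad J=\big\lceil 1+L\tau+3(L/\gamma)\log(2^{12}n_xL/\gamma)\big\rceil,\\
&R=\min\Big\{\frac{\epsilon}{\alpha},\frac{L}{2^{10}\rho J}\Big\},\qquad R_0=\frac{R}{16\sqrt J},\qquad \nu=\frac{LR_0}{8J\sqrt{n_x}},\\
&N=1+\Big\lceil\frac{\bar F}{4LR_0^2}\Big\rceil,\qquad \ell=\lceil11\log(eN)\rceil,\qquad b=\Big\lceil\frac{2\sigma^2}{\nu^2}\log(2e^5J\ell N)\Big\rceil,\\
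&B=N\ell bJ+\big\lceil(2\sigma\tau J^2/R)^2\big\rceil,\qquad \delta=\frac{2\sigma\tau}{\sqrt B},\qquad k_0=\lceil\log(R/\delta)\rceil .
\end{aligned}\tag{1}$$
The quantity $B$ is polynomial in the problem constants and their inverses, and is $\tilde O(n_x)$ in the dimension. Put $s_0=\lceil\log_2k_0\rceil$. Stage $s$ has confidence level $m_s$, sample size $n_s$ and accuracy $\beta_s$, where
$$m_s=4^s,\qquad n_s=Bm_s,\qquad \beta_s=2^{-s}\delta=\frac{256KM}{\alpha\sqrt{n_s}} .$$

**Backpropagation.** An *exploration round* plays a uniformly random action $a$ and returns $\tilde g(x)=K\nabla l_{d,a}(x)$ at the point being updated. Thus $\mathbb E\tilde g(x)=\nabla F(x)$ and $\|\tilde g(x)-\nabla F(x)\|\le\sigma$. Every stochastic gradient below uses a fresh round.

- A *probe of level $k$* from the anchor $y$, with perturbation $w$, starts at $z_0=y+w$. It takes up to $J$ steps $z_{j+1}=z_j-g_j/L$, where $g_j$ is the average of $kb$ stochastic gradients at $z_j$. It *exits* and stops as soon as $\|z_j-y\|>R$.
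- A *trial* draws $w$ uniformly from the sphere of radius $R_0$. It runs probes of levels $1,2,\dots,m_s$ with this same $w$, and fails as soon as one of them does not exit. If all exit, the trial succeeds, and the last exit point becomes the anchor.
- A *pass* from $y$ consists of $n_s$ single-sample SGD steps with step size $\tau/n_s$.

**Action Selection.** After computing $y_s$, the agent plays greedily and assigns each context the weight
$$q_s(d)=\exp\Big(-\frac18\min\Big\{\frac{\Delta(d;y_s)^2}{(136G\beta_s)^2},\,m_s\Big\}\Big).$$
This weight is close to one when the greedy action is in doubt. Exploration resumes when the accumulated weight reaches $n_s$.

> **Algorithm 1: ASGD-SCB**
>
> **Input:** an initial point $y_0$ and the constants (1).
>
> For $s=1,2,\dots$:
>
> 1. Set the anchor to $y=y_{s-1}$.
> 2. Run trials until $N$ have succeeded or $\ell m_s$ in a row have failed.
> 3. Replace $y$ by the endpoint of a pass from $y$. Repeat until a pass moves $y$ by at most $10\delta$, or $m_s$ passes have been made. Set $y_s=y$.
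> 4. If $s\ge s_0$, play $a_t=a(d_t;y_s)$ until the sum of $q_s(d_t)$ over these greedy rounds reaches $n_s$.

Each round needs one forward evaluation, at most one gradient, and $O(n_x+K)$ further operations. Only a constant number of parameter vectors is stored. Since $q_s\ge e^{-m_s/8}$, every stage ends.

## Theoretical Analysis

We first show that the iterates settle at one local minimizer, and then count mismatches against that minimizer.

**Theorem 1.** Under Assumptions 1 and 2, and from any $y_0$, the sequence $y_s$ converges almost surely to a point $x^\infty\in X$. For every $s\ge s_0$ and $0\le v\le n_s/B$,
$$\Pr\big(\|y_s-x^\infty\|>68\beta_s\sqrt v\big)\le7e^{-v}.$$

For a nonempty Borel set $Y\subseteq X$, define
$$\psi_Y(n)=\sup_{p\in Y}\mathbb E_d\,e^{-n\Delta(d;p)^2/\chi^2},\qquad \Psi_T(Y)=\inf_{n\ge0}\{n+T\psi_Y(n)\}.$$

**Theorem 2.** Under Assumptions 1 and 2, for every such $Y$ and every $T\ge1$,
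$$\mathbb E\big[\mathcal M_T(x^\infty)\mathbf 1\{x^\infty\in Y\}\big]\le C\big(\Psi_T(Y)+B\log T+Bk_0^6\big).$$

**Corollary 1.** Under Assumptions 1 and 2, the expected mismatching rate of ASGD-SCB has the following bounds.

(a) If $\Delta(d;p)\ge\Delta_0>0$ almost surely for each $p\in X$, the rate is at most
$$\frac CT\Big[\Big(\frac{\chi^2}{\Delta_0^2}+B\Big)\log T+Bk_0^6\Big].$$

(b) If $\theta,u_0>0$ and $\Pr(\Delta(d;p)\le u)\le(u/u_0)^\theta$ for all $p\in X$ and $u>0$, the rate is at most
$$C_\theta\Big(\frac{\chi^2}{u_0^2T}\Big)^{\theta/(2+\theta)}+\frac{CB(\log T+k_0^6)}{T},$$
where $C_\theta$ depends only on $\theta$.

(c) If $\Delta(d;p)>0$ almost surely for each $p\in X$, the rate tends to zero.

**Remark 2.** Suppose each minimizer has its own uniform gap, but these gaps have infimum zero. Let $Y$ consist of the minimizers with gap at least $\Delta_0$, and take $\Delta_0$ small. Theorem 2 then gives the rate $O(\log T/T)$ on an event of probability at least $1-\zeta$, which is the form of guarantee used by Zhu et al.

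**Lower Bounds.** The next result applies to every algorithm, whatever its computational cost. The algorithm may know the model, the context distribution and all the constants. An instance is *realizable* if $\mathbb E[r_a\mid d]=f_a(d;x^*)$ for some $x^*$ and all $a$.

**Theorem 3.** Fix an algorithm. The instances below have $n_x=1$, satisfy Assumptions 1 and 2, and are strict saddle in the stronger sense of Remark 1.

(a) Let $\mu$ be a probability measure on $(0,1/8]$, let $\chi\ge4K/(K-1)$, and let $T\ge1$. There is an instance with condition number $\chi$ such that $\Pr(\Delta(d;p)\le u)\le\mu((0,u])$ for all $p\in X$ and $u>0$, and
$$\mathbb E\min_{p\in X}\mathcal M_T(p)\ge c\inf_{n\ge0}\Big\{n+T\int e^{-nu^2/\chi^2}\,d\mu(u)\Big\}.\tag2$$
Its constants in Assumptions 1 and 2 depend only on $K$ and $\chi$. It is realizable when $\chi=4K/(K-1)$.

(b) For every positive sequence $\varepsilon_T\to0$, there is a realizable instance with $K=2$ and almost surely positive gaps at all local minimizers such that
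$$\Pr\Big(\min_{p\in X}\mathcal M_T(p)\ge\varepsilon_TT\Big)\ge\frac13\quad\text{for infinitely many }T.$$

**Remark 3.** Under the gap condition in (a), $\Psi_T(X)$ is at most the infimum in (2). That infimum grows at least logarithmically in $T$, so Theorem 2 has the minimax order in $T$ for every $\mu$. Whenever the infimum dominates the terms containing $B$, the bounds agree up to a universal factor, including their dependence on $\chi$. A point mass and the law $\mu((0,u])=(8u)^\theta$ show that the orders in Corollary 1(a) and (b) are optimal.

Part (b) shows that Corollary 1(c) cannot be given a rate. In particular, Theorem 2 of Zhu et al. needs a gap condition beyond its stated uniqueness assumption.

**Unknown Constants and Generic Networks.** The *parameter-free variant* uses a nondecreasing sequence $\Gamma_s\ge1$. Stage $s$ computes (1) and $q_s$ as if
$$G=M=L=\rho=\bar F=\Gamma_s,\qquad \alpha=\gamma=\epsilon=1/\Gamma_s,$$
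and every stage performs step 4.

Call $f$ a *smooth network with output biases* if $x=(x',c_1,\dots,c_K)$ and $f_a(d;x)=\operatorname{sigmoid}(h_a(d;x')+c_a)$. Here $h_a(d;\cdot)$ must be $C^3$, with derivatives of orders $0$ to $3$ bounded uniformly in $d$ and $x'$. Any feedforward network with smooth activations, bounded inputs and smoothly clipped parameters gives such an $h$.

**Theorem 4.** Let $\omega(T)\ge1$ be nondecreasing and unbounded. There is a sequence $\Gamma_s$, depending only on $\omega$, for which the parameter-free variant has the following properties.

(a) Under Assumptions 1 and 2, $y_s\to x^\infty\in X$ almost surely, and
$$\mathbb E\big[\mathcal M_T(x^\infty)\mathbf 1\{x^\infty\in Y\}\big]=O\big(\omega(T)(\Psi_T(Y)+\log T)\big).$$

(b) Let $f$ be a smooth network with output biases, let the law of $(d,r)$ be arbitrary, and let $\lambda>0$. Add the weight decay term $\lambda(x-y_0)$ to each stochastic gradient. For Lebesgue-almost every $y_0$, the sequence $y_s$ converges almost surely to a local minimizer $x^\infty$ of $F(x)+\frac\lambda2\|x-y_0\|^2$, and
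$$\mathbb E\,\mathcal M_T(x^\infty)/T=O\big(\omega(T)\,T^{-1/3}\big).$$

The implied constants depend on the instance and on $\omega$, and in (b) also on $\lambda$ and $y_0$.

## Conclusions and Future Work

We have determined the minimax order of the expected mismatching rate on strict saddle problems, and attained it with at most one gradient per round. The guarantee concerns agreement with a local minimizer and does not control the quality of that minimizer. Our constants are conservative, and we report no experiments. It remains open to find the optimal form of the term $B\log T$, and to decide whether the factor $\omega(T)$ is needed when the constants are unknown.

## Appendix A. Detailed Proof of Theorem 1

We use the following inequality (Pinelis 1994, Theorem 3.5). If $\xi_1,\dots,\xi_n$ are martingale differences in a Euclidean space with $\|\xi_i\|\le\sigma$, then
$$\Pr\Big(\max_{k\le n}\Big\|\sum_{i\le k}\xi_i\Big\|\ge u\Big)\le2e^{-u^2/(2n\sigma^2)}.\tag3$$

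The choices (1) give
$$J\ge1+L\tau\ge65,\quad \tau\rho R\le \frac{J\rho R}{L}\le2^{-10},\quad \rho R\le2^{-10}\gamma,\quad \delta\le \frac R{J^2}.\tag4$$
They also give
$$(1+\gamma/(2L))^J>64\sqrt{Jn_x}.\tag5$$
Indeed, with $t=J\gamma/L$, the square of the left side of (5) is at least $e^{0.8t}\ge te^{0.4t}>2^{12}Jn_x$.

Call a probe *accurate* if $\|g_j-\nabla F(z_j)\|\le\nu$ at each of its steps. By (3) and a union bound, a probe of level $k$ is inaccurate with conditional probability at most
$$2Je^{-kb\nu^2/(2\sigma^2)}\le(e^5\ell N)^{-k}.\tag6$$

**Lemma 2 (Probes).** Fix an anchor $y$.

(a) If an accurate probe exits at $z$, then $F(z)\le F(y)-4LR_0^2$.

(b) If $D(y)\le R/8$, no accurate probe exits.

(c) If $D(y)>2R$, then with probability at least $3/32$ over $w$, every accurate probe with perturbation $w$ exits.

*Proof.* (a) Smoothness and Young's inequality give
$$F(z_{i+1})\le F(z_i)-\frac{\|g_i\|^2}{4L}+\frac{\nu^2}{L}$$
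and
$$F(z_0)\le F(y)+(\|g_0\|+\nu)R_0+\frac{LR_0^2}2\le F(y)+\frac{\|g_0\|^2}{8L}+\nu R_0+\frac52LR_0^2 .$$
Suppose the exit occurs at step $j\le J$. Summing and using $\nu\le LR_0/(8J)$,
$$F(z_j)\le F(y)-\frac1{8L}\sum_{i<j}\|g_i\|^2+4LR_0^2 .$$
The exit forces $\sum_{i<j}\|g_i\|\ge LR/2$. By Cauchy–Schwarz, $\sum_{i<j}\|g_i\|^2\ge L^2R^2/(4J)=64L^2R_0^2$, which proves (a).

(b) Take $p\in X$ with $\|y-p\|\le R/8$. On the $R$-ball around $p$, the Hessian has eigenvalues in $[-\rho R,L]$. The map $z\mapsto z-\nabla F(z)/L$ therefore is $(1+1/J)$-Lipschitz there, and it fixes $p$. By induction,
$$\|z_j-p\|\le(1+1/J)^j(R/8+R_0+j\nu/L)\le eR/4<3R/4 .$$
Hence $\|z_j-y\|<R$ for all $j\le J$.

(c) Let $H=\nabla^2F(y)$. First suppose $\lambda_{\min}(H)>-\gamma/2$, and suppose an accurate probe does not exit. Put $\bar z=J^{-1}\sum_{j<J}z_j$. We have $\|\sum_{j<J}g_j\|=L\|z_J-z_0\|\le2LR$. When we expand each $\nabla F(z_j)$ around $\bar z$ and average, the linear terms cancel. Thus
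$$\|\nabla F(\bar z)\|\le 2LR/J+\nu+2\rho R^2\le3LR/J<\alpha R\le\epsilon .$$
Also $\lambda_{\min}(\nabla^2F(\bar z))>-\gamma$ by (4). Definition 2 gives $D(\bar z)\le R$, so $D(y)\le2R$, a contradiction. In this case every accurate probe exits.

Now suppose $\lambda_{\min}(H)\le-\gamma/2$, with unit eigenvector $v$. Put $A=I-H/L$ and $\Lambda=\|A\|\ge1+\gamma/(2L)$, so that $Av=\Lambda v$. The variable $\langle w,v\rangle^2/R_0^2$ has mean $1/n_x$ and second moment at most $3/n_x^2$. By the Paley–Zygmund inequality,
$$|\langle w,v\rangle|\ge R_0/(2\sqrt{n_x})$$
with probability at least $3/16$. Fix such a $w$ and let $w'=w-2\langle w,v\rangle v$.

Suppose that accurate probes $(z_j)$ and $(z_j')$, with perturbations $w$ and $w'$, both fail to exit. Their difference $u_j=z_j-z_j'$ satisfies
$$u_{j+1}=Au_j+e_j,\qquad\|e_j\|\le(\rho R\|u_j\|+2\nu)/L .$$
Here $u_0$ is parallel to $v$, and $\|u_0\|\ge R_0/\sqrt{n_x}=8J\nu/L$. We claim that $\|u_j-\Lambda^ju_0\|\le\Lambda^j\|u_0\|/2$ for $j\le J$. If this holds before step $j$, then
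$$\|u_j-\Lambda^ju_0\|\le\sum_{i<j}\Lambda^{j-1-i}\|e_i\|\le\Lambda^j\Big(\frac{3J\rho R}{2L}\|u_0\|+\frac{2J\nu}{L}\Big)\le\frac{\Lambda^j\|u_0\|}2 .$$
The claim and (5) give $\|u_J\|>2R$, which is impossible. So for at least one of $w$ and $w'$, every accurate probe exits. Reflection preserves the uniform measure, and (c) follows. ∎

If $X$ were empty, parts (a) and (c) with exact gradients would decrease $F$ without bound. Hence $X\ne\emptyset$.

**Lemma 3 (Passes).** For a pass in stage $s$ from $y$ to $y'$, there is a random variable $Z\ge0$ such that $\Pr(Z>\beta_s\sqrt v)\le4e^{-2v}$ for all $v\ge0$, conditionally on the past. If $D(y)\le2R$ and $Z\le\delta$, then
$$D(y')\le D(y)/64+2Z,\qquad\|y'-y\|\le2D(y)+2Z.\tag7$$

*Proof.* Write $n=n_s$, $\eta=\tau/n\le1/L$ and $D=D(y)$. Let $p$ be the lexicographically first point of $X$ nearest to $y$. Put $H=\nabla^2F(p)$ and $A=I-\eta H$, so that $0\preceq A\preceq I$. Let $\xi_j$ be the gradient noise at step $j$, and define
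$$S_k=\eta\sum_{j<k}\xi_j,\qquad S_k'=\eta\sum_{j<k}A^{k-1-j}\xi_j,\qquad Z=\max\Big\{\max_{k\le n}\|S_k\|,\ \|S_n'\|\Big\}.$$
Two applications of (3) give the tail bound. Summation by parts gives $S_k'=S_k-\eta H\sum_{j=1}^{k-1}A^{k-1-j}S_j$. Hence $\|S_k'\|\le(1+L\tau)Z\le JZ$.

Let $u_k$ be the $k$th iterate minus $p$. Taylor expansion at $p$ yields
$$u_k=A^ku_0-S_k'+E_k,\qquad\|E_k\|\le\frac{\eta\rho}2\sum_{j<k}\|u_j\|^2 .$$
Suppose $D\le2R$ and $Z\le\delta$, and put $U=D+JZ\le3R$. Induction with (4) gives $\|u_k\|\le2U$ for all $k\le n$. Since $J^2Z\le R$,
$$\|E_n\|\le2\tau\rho U^2\le4\tau\rho(D^2+J^2Z^2)\le D/128+Z .$$
Thus $\bar z=p+A^nu_0$ satisfies $\|y'-\bar z\|\le D/128+2Z$. Since $\|\bar z-y\|\le D$, the second inequality in (7) follows.

Finally, $\|HA^n\|\le\sup_{h\ge0}he^{-\tau h}=1/(e\tau)$, so
$$\|\nabla F(\bar z)\|\le\frac D{e\tau}+\frac{\rho D^2}2\le\frac D{2\tau}=\frac{\alpha D}{128}<\epsilon .$$
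Also $\lambda_{\min}(\nabla^2F(\bar z))\ge-2\rho R>-\gamma$. Definition 2 gives $D(\bar z)\le D/128$, which proves the first inequality. ∎

To cover the parameter-free variant as well, we now let the constants (1) depend on the stage. Call a stage $s\ge2$ *regular* if:

- its constants come from values for which Assumptions 1 and 2 hold;
- $m_s\ge k_0$;
- its $B$ and $\delta$ are within a factor $4/3$ of those of stage $s-1$.

We use only that $s_0\ge4$ and that all stages $s\ge s_0/2$ are regular. This holds for Algorithm 1, where $k_0\ge9$.

Write $D_s=D(y_s)$. Let $Z_s$ be the variable of Lemma 3 for the first pass of stage $s$, and let $Q_s$ be the number of exploration rounds in that stage. A stage has at most $N\ell m_s$ trials, each of length at most $bJm_s^2$, and at most $m_s$ passes. Therefore
$$Q_s\le2Bm_s^3.\tag8$$

**Lemma 4 (Stages).** For each regular stage $s$ there is an event $\mathcal E_s$, of probability at least $1-4e^{-m_s}$, on which $D_s\le3\delta$. If stage $s-1$ is also regular, then on $\mathcal E_{s-1}\cap\mathcal E_s$,
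$$D_s\le D_{s-1}/64+2Z_s,\qquad\|y_s-y_{s-1}\|\le2D_{s-1}+2Z_s.\tag9$$
In that case we also have $\|Q_s\|_{L^2}\le Cn_s$.

*Proof.* Write $m=m_s$. Let $\mathcal E_s$ be the event that, in stage $s$:

1. every probe of level $m$ is accurate;
2. no anchor with $D(y)>2R$ has $\ell m$ consecutive failed trials;
3. every pass has $Z\le\delta$.

By (6), the first condition fails with probability at most $me^{-5m}$. By Lemma 2(c) and (6), a trial from an anchor with $D(y)>2R$ succeeds with conditional probability at least $\frac3{32}(1-\sum_{k\ge1}e^{-5k})>\frac1{11}$. So the second condition fails with probability at most $Ne^{-\ell m/11}\le e^{-m}$. Since $\delta=\beta_s\sqrt m$, the third fails with probability at most $4me^{-2m}$. These bounds sum to at most $4e^{-m}$.

On $\mathcal E_s$, Lemma 2(a) rules out $N$ successes, because $4LR_0^2N>\bar F$. Step 2 therefore ends with $D(y)\le2R$. By (7) this bound persists, so (7) applies to every pass.

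If $k_0-1$ passes are made, then afterwards
$$D(y)\le2R\cdot64^{-(k_0-1)}+\tfrac{128}{63}\delta\le4\delta .$$
A pass starting with $D(y)\le4\delta$ moves by at most $10\delta$. Since $m\ge k_0$, step 3 ends with a pass of displacement at most $10\delta$. The starting distance $D$ of that pass obeys $D\le10\delta+D/64+2\delta$. Hence $D\le13\delta$ and $D_s\le3\delta$.

On $\mathcal E_{s-1}$, regularity gives $D_{s-1}\le4\delta\le R/8$, with the constants of stage $s$. If $\mathcal E_s$ also holds, no trial succeeds, by Lemma 2(b), and exactly one pass is made. This proves (9).

When $D_{s-1}\le R/8$, a trial from $y_{s-1}$ reaches level $k+1$ only if its probe of level $k$ is inaccurate. By (6) and Minkowski's inequality, its length has conditional $L^2$ norm at most $bJ\sum_{k\ge1}ke^{-5(k-1)/2}\le2bJ$. Using (8) outside $\mathcal E_{s-1}\cap\mathcal E_s$, we obtain
$$\|Q_s\|_{L^2}\le2\ell mbJ+n_s+2Bm^3(8e^{-m/4})^{1/2}\le Cn_s .\qquad∎$$

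*Proof of Theorem 1.* The bound is trivial for $v<1$. Fix $s\ge s_0$ and $1\le v\le m_s$. Let $j$ be the least integer with $4^j\ge\max\{v,2^s\}$. Then $s/2\le j\le s$, so every stage $i\ge j$ is regular, and $1/3\le\beta_{i+1}/\beta_i\le2/3$ for $i\ge j$.

Consider the event that $\mathcal E_i$ holds for all $i\ge j$ and $Z_i\le\beta_i\sqrt{v+|i-s|}$ for all $i>j$. Its complement has probability at most
$$4\sum_{i\ge j}e^{-m_i}+4e^{-2v}\sum_{k\in\mathbb Z}e^{-2|k|}\le7e^{-v}.$$
We work on this event, where (9) holds for every $i>j$.

Minimality of $j$ implies $2^j\le2\sqrt v$ or $j\le s-j+1$. Since $D_j\le3\cdot2^j\beta_j$, either case gives
$$64^{-(s-j)}D_j\le3\cdot2^j(3/64)^{s-j}\beta_s\le6\beta_s\sqrt v .$$
Iterating (9) and using $\sqrt{v+k}\le(1+k)\sqrt v$,
$$D_s\le\Big(6+2\sum_{k\ge0}(1+k)(3/64)^k\Big)\beta_s\sqrt v\le9\beta_s\sqrt v .$$
For the later stages,
$$\sum_{i>s}Z_i\le\beta_s\sqrt v\sum_{k\ge1}(1+k)(2/3)^k=8\beta_s\sqrt v,$$
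$$\sum_{i\ge s}D_i\le\frac{64}{63}\Big(D_s+2\sum_{i>s}Z_i\Big)\le26\beta_s\sqrt v .$$
By (9), $\sum_{i>s}\|y_i-y_{i-1}\|\le68\beta_s\sqrt v$. Thus $y_i$ converges on this event to a point within $68\beta_s\sqrt v$ of $y_s$. The limit lies in $X$, because $D_i\to0$ and $X$ is closed. Taking $v=m_s$ and letting $s\to\infty$ shows that convergence has probability one. ∎

## Appendix B. Proofs of the Mismatching Bounds

*Proof of Lemma 1.* Each order statistic of $f(d;\cdot)$ is $G$-Lipschitz, which gives the first claim. For the second, let $a=a(d;y)$ and $a'=a(d;p)$ be distinct. Then
$$\Delta(d;y)\le f_a(d;y)-f_{a'}(d;y)\le f_a(d;p)-f_{a'}(d;p)+2G\|y-p\|\le2G\|y-p\| .\qquad∎$$

*Proof of Theorem 2.* Whether a round explores is decided before its context is drawn. We may therefore generate the process from one i.i.d. stream for exploration, together with a separate independent stream for the greedy rounds of each stage. Let $\mathcal G$ be generated by the whole exploration stream and all the perturbations. The variables $y_s$, $Q_s$ and $x^\infty$ are $\mathcal G$-measurable, and the greedy streams are independent of $\mathcal G$.

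*Step 1: mismatches within a stage.* For $s\ge s_0$, put
$$V_s=\min\Big\{\frac{\|y_s-x^\infty\|^2}{(68\beta_s)^2},m_s\Big\},\qquad W_s=e^{V_s/8}.$$
Theorem 1 gives $\Pr(V_s>v)\le7e^{-v}$ for all $v\ge0$, so $\mathbb EW_s^4\le8$.

By Lemma 1, a greedy round that disagrees with $x^\infty$ has $q_s(d_t)\ge1/W_s$. The weights of a stage sum to at most $n_s+1\le2n_s$. The number of mismatches in stage $s$ is therefore at most
$$H_s=Q_s+2n_sW_s .$$
This variable is $\mathcal G$-measurable, and Lemma 4 gives $\|H_s\|_{L^2}\le Cn_s$.

*Step 2: the mean weight.* For a fixed context, let $\phi(x)=\min\{\Delta(d;x)/(136G\beta_s),\sqrt{m_s}\}$. Lemma 1 gives $\phi(x^\infty)\le\phi(y_s)+\sqrt{V_s}$, and hence $\phi(y_s)^2\ge\phi(x^\infty)^2/2-V_s$.

Let $\chi_s$ be the value of $KMG/\alpha$ used in stage $s$; in Algorithm 1 it equals $\chi$. Since $G\beta_s=256\chi_s/\sqrt{n_s}$, there is a universal $C_1$ such that
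$$q_s(d)\le W_s\Big[\exp\Big(-\frac{n_s\Delta(d;x^\infty)^2}{C_1\chi_s^2}\Big)+e^{-m_s/16}\Big].\tag{10}$$

Only stages $s\le T$ can begin by round $T$. Let $\bar\chi$ and $\bar B$ be the largest values of $\chi_s$ and $B$ among them. Fix $n\ge0$ and set
$$n_*=n_{s_0}+C_1(\bar\chi/\chi)^2n+T\psi_Y(n)+16\bar B\log T .$$
Let $s_*$ be the first stage $s\ge s_0$ with $n_s\ge n_*$. Since $3\le n_{s+1}/n_s\le6$ for $s\ge s_0$, we have $n_{s_*}\le6n_*$. For $s_*\le s\le T$, on the event $\{x^\infty\in Y\}$, inequality (10) gives
$$T\,\mathbb E_d[q_s(d)]\le W_s(T\psi_Y(n)+1)\le W_sn_* .$$

*Step 3: late stages are rarely reached.* Let $A_s$ be the event that $x^\infty\in Y$ and stage $s+1$ begins by round $T$. On $A_s$, the first $T$ weights in the greedy stream of stage $s$ sum to at least $n_s$. Given $\mathcal G$, these weights are i.i.d. and lie in $[0,1]$. Markov's inequality for the square of their sum gives
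$$\Pr(A_s\mid\mathcal G)\le\frac{W_s^2n_*^2+W_sn_*}{n_s^2}\le\frac{2W_s^2n_*^2}{n_s^2},\qquad s_*\le s\le T .$$
By Cauchy–Schwarz,
$$\mathbb E[H_{s+1}\mathbf 1_{A_s}]\le\frac{2n_*^2}{n_s^2}\|H_{s+1}\|_{L^2}\|W_s^2\|_{L^2}\le\frac{Cn_*^2}{n_s}.$$

Let $T_0$ be a deterministic bound on the total length of the stages before $s_0$. Summing over stages,
$$\mathbb E\big[\mathcal M_T(x^\infty)\mathbf 1\{x^\infty\in Y\}\big]\le T_0+C\sum_{s=s_0}^{s_*}n_s+C\sum_{s\ge s_*}\frac{n_*^2}{n_s}\le T_0+Cn_*.\tag{11}$$
For Algorithm 1 we have $\bar\chi=\chi$, $\bar B=B$ and $m_{s_0}\le4k_0^2$. By (8), we can take $T_0+n_{s_0}\le CBk_0^6$. Taking the infimum over $n$ completes the proof. ∎

*Proof of Corollary 1.* For (a), take $Y=X$ and $n=\chi^2\Delta_0^{-2}\log T$.

For (b), take $Y=X$ and note that
$$\mathbb E_d\,e^{-n\Delta(d;p)^2/\chi^2}=\int_0^\infty e^{-v}\Pr\big(\Delta(d;p)\le\chi\sqrt{v/n}\big)\,dv\le C_\theta\Big(\frac{\chi^2}{u_0^2n}\Big)^{\theta/2}.$$
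Then choose $n=T^{2/(2+\theta)}(\chi/u_0)^{2\theta/(2+\theta)}$.

For (c), fix $\zeta>0$. The closed sets $Y_n=\{p\in X:\psi_{\{p\}}(n)\le\zeta\}$ increase to $X$. By Theorem 2, the limit superior of the rate is at most $\Pr(x^\infty\notin Y_n)+C\zeta$. Let $n\to\infty$ and then $\zeta\to0$. ∎

## Appendix C. Proof of Theorem 3

We use the chain rule for relative entropy, Pinsker's inequality, and the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári 2020, Chapters 14–15). For Bernoulli laws we use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

**The model.** Each context specifies a function $\varphi_d\in\{\sin,\cos\}$, each with probability $1/2$, and a constant $c_d\in[0,1]$. Set
$$f_1(d;x)=c_d,\qquad f_2(d;x)=\tfrac12+\tfrac18\varphi_d(x),\qquad f_a(d;x)=\tfrac14+\tfrac18\varphi_d(x)\quad(a\ge3).$$
Fix $x^*\in\mathbb R$ and $\vartheta\in(0,1]$. Rewards are Bernoulli, with means obtained by replacing $\varphi_d(x)$ above by $\vartheta\varphi_d(x^*)$. The instance is realizable if $\vartheta=1$. Expanding the squares gives
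$$F(x)=\text{const}-A\cos(x-x^*),\qquad A=(K-1)\vartheta/64 .$$
Thus $X=x^*+2\pi\mathbb Z$, and all local minimizers have the same greedy policy.

We have $F''\ge A/2$ when $D(x)\le\pi/3$, and $|F'|\ge A/2$ when $\pi/6\le D(x)\le5\pi/6$. For larger $D(x)$ we have $F''<-A/2$. So $F$ is strict saddle with $\alpha=\gamma=\epsilon=A/2$ and $\delta_0=\pi/6$. We may take $L=\rho=A$, $\bar F=K$, $G=1/8$ and $M=1/4$. The condition number is $4K/((K-1)\vartheta)$.

*Proof of (a).* Choose $\vartheta=4K/((K-1)\chi)\le8/\chi$. Let $n_*>0$ solve $n_*=T\int e^{-n_*u^2/\chi^2}d\mu(u)$. The infimum in (2) is at most $2n_*$. With $\phi(u)=e^{-n_*u^2/(2\chi^2)}$, Fubini's theorem gives
$$\frac{n_*}T=\int_0^\infty2\mu((0,u])\,\phi(u)\,|\phi'(u)|\,du\le2\sup_{u>0}\mu((0,u])\phi(u).$$
Hence some $u\in(0,1/8]$ satisfies $T\mu((0,u])\phi(u)\ge n_*/4$. Fix this $u$ and put $p_0=\mu((0,u])/2$. Use three contexts:

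| Context | Probability | $\varphi_d$ | $c_d$ |
|---|---|---|---|
| 1 | $p_0$ | $\sin$ | $1/2$ |
| 2 | $1/2-p_0$ | $\sin$ | $1$ |
| 3 | $1/2$ | $\cos$ | $1$ |

Consider the two instances $x^*=\pm\arcsin(8u)$, with laws $P_\pm$ and expected mismatch counts $M_\pm$. In both, the gap is $u$ at context 1 and at least $3/8$ elsewhere. The required gap condition therefore holds.

Under $P_-$, the target action is always action 1, whose reward law is the same in both instances. The means of every other action lie in $[1/8,5/8]$ and differ between the instances by at most $2\vartheta u\le16u/\chi$. The chain rule gives
$$\mathrm{KL}(P_-\|P_+)\le2400\,M_-u^2/\chi^2$$
for the history up to any round $t\le T$.

Under $P_+$, the target action at context 1 is action 2. Apply the Bretagnolle–Huber inequality to $\{a_t\ne1\}$ conditionally on $d_t=1$, and sum over $t$. This yields
$$M_-+M_+\ge\tfrac12p_0T\exp(-2400M_-u^2/\chi^2).$$
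Either $M_-\ge n_*/4800$, or the right side is at least $p_0T\phi(u)/2\ge n_*/16$. In both cases $\max\{M_-,M_+\}\ge cn_*$. ∎

*Proof of (b).* We randomize the instance, as in the slow-rate argument of Devroye (1982). Take $K=2$ and $\vartheta=1$. Choose integers $T_k$, $k\ge1$, with
$$T_k\ge2^{k+7},\qquad T_{k+1}\ge9T_k,\qquad\varepsilon_{T_k}\le2^{-k-3}.$$
For a binary sequence $\iota$, put $v(\iota)=\sum_k\iota_kT_k^{-1/2}\in[0,1/8]$. This map is strictly increasing in the lexicographic order.

With probability $1/2$, the context is context 3 above. Otherwise it is $v(\iota)$ for a uniformly random $\iota$, with $\varphi_d=\sin$ and $c_d=\frac12+\frac18v(\iota)$. Index the instances by binary sequences $\iota^*$, with $x^*=\arcsin v(\iota^*)$. In each instance, ties at $x^*$ have probability zero.

Take two indices that differ only in bit $k$. Their reward means lie in $[1/2,5/8]$ and differ by at most $T_k^{-1/2}/8$. Over $T_k$ rounds the relative entropy is at most $1/15$, so the total variation distance is below $0.2$.

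Their target policies disagree on the contexts lying strictly between the two values of $v(\iota^*)$. This set has probability $2^{-k-1}$. By Chebyshev's inequality, with probability at least $0.9$ it is visited at least $2^{-k-2}T_k$ times. On that event, one of the two mismatch counts is at least $2^{-k-3}T_k$. Consequently, the probabilities of
$$\{\mathcal M_{T_k}(x^*)\ge\varepsilon_{T_k}T_k\}$$
in the two instances sum to at least $0.7$.

For every $k$, the average of this probability over a uniformly random $\iota^*$ is therefore at least $0.35$. By the reverse Fatou lemma, its limit superior in $k$ is at least $0.35$ for some $\iota^*$. ∎

## Appendix D. Proof of Theorem 4

*Proof of (a).* Substitute $G=M=L=\rho=\bar F=\Gamma$ and $\alpha=\gamma=\epsilon=1/\Gamma$ into (1), with $K$ and $n_x$ fixed. As $\Gamma\to\infty$, each quantity in (1) is asymptotic to a positive constant times a product of powers of $\Gamma$ and $\log\Gamma$. In particular, $k_0=O(\log\Gamma)$ and $B+(KMG/\alpha)^2=O(\Gamma^{C_2})$ for a universal $C_2$. Define
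$$\Gamma_1=1,\qquad\Gamma_s=\min\{(1+1/s)\Gamma_{s-1},\ \omega(s)^{1/C_2}\}.$$
Then $\Gamma_s$ is nondecreasing and unbounded, and $\Gamma_s/\Gamma_{s-1}\to1$.

Assumptions 1 and 2 remain true when upper bounds are increased and $\alpha,\gamma,\epsilon$ are decreased. The ratios of consecutive values of $B$, and of $\delta$, tend to one. Hence there is a deterministic, instance-dependent $s_0\ge4$ such that all stages $s\ge s_0/2$ are regular.

The stages before $s_0$ have deterministically bounded length, by (8) and $q_s\ge e^{-m_s/8}$. The proof of Theorem 1 and inequality (11) therefore apply. Since $\bar B+\bar\chi^2=O(\omega(T))$, part (a) follows. ∎

*Proof of (b).* Assumption 1 holds, and $F$ is $C^3$ with bounded derivatives. Put
$$F_\lambda(x)=F(x)+\tfrac\lambda2\|x-y_0\|^2,\qquad\Phi(x)=x+\nabla F(x)/\lambda .$$
The function $F_\lambda$ has a Lipschitz gradient and Hessian, and weight decay leaves the gradient noise unchanged. The map $\Phi$ is $C^1$ and Lipschitz. The critical points of $F_\lambda$ form the set $\Phi^{-1}(y_0)$, and $\nabla^2F_\lambda$ is $\lambda$ times the Jacobian of $\Phi$.

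*The landscape.* By Sard's theorem, almost every $y_0$ is a regular value of $\Phi$. For such $y_0$, all critical points of $F_\lambda$ are nondegenerate. They form a compact set, since $\|\nabla F_\lambda(x)\|\to\infty$ as $\|x\|\to\infty$, so there are finitely many. On a small ball around each, $F_\lambda$ is either strongly convex or has a uniformly negative Hessian eigenvalue. Outside these balls, its gradient norm is bounded away from zero. Thus $F_\lambda$ is weak strict saddle.

*The margin.* Call $x$ *exceptional* if $\sup_{u>0}\Pr(\Delta(d;x)\le u)/u=\infty$. The functions $h_a$ are bounded. So $\Delta(d;x)\le u$ implies, for some $a\ne a'$ and a constant $C_x$ depending on $x$,
$$|h_a(d;x')-h_{a'}(d;x')-(c_{a'}-c_a)|\le C_xu .$$
For fixed $x'$, the distribution function of $h_a-h_{a'}$ has a finite derivative almost everywhere. If it has one at $c_{a'}-c_a$ for every pair, then $x$ is not exceptional. By Fubini's theorem, the exceptional set is Lebesgue-null.

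Its image under the Lipschitz map $\Phi$ is also null. For almost every $y_0$, therefore, none of the finitely many local minimizers of $F_\lambda$ is exceptional. The margin condition then holds with $\theta=1$, and the proof of Corollary 1(b) gives $\Psi_T=O(T^{2/3})$.

*Boundedness.* Although $F_\lambda$ is unbounded above, $\bar F$ was used only to bound the objective at anchors in Lemma 4. It suffices to keep all anchors in a deterministic ball.

Let $M_0$ be the true bound on $\|\nabla l_{d,a}\|$. Once $\Gamma_s\ge\lambda$, every step size satisfies $\eta\le1/\lambda$. A step then changes $t=\|x-y_0\|$ to at most $(1-\eta\lambda)t+\eta KM_0$. The parameter-free constants satisfy $LR_0\le1$. So a perturbation followed by the first step of its probe changes $t$ to at most $(1-\eta\lambda)t+\eta(KM_0+1)$.

From then on, anchors cannot leave any ball around $y_0$ of radius at least $(KM_0+1)/\lambda$. The earlier stages take a deterministically bounded number of steps, and hence stay in a deterministic bounded set. All anchors therefore lie in one deterministic ball, and we take $\bar F$ to be the maximum of $F_\lambda$ on it.

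The proof of part (a) now applies to $F_\lambda$ and gives $\mathbb E\,\mathcal M_T(x^\infty)=O(\omega(T)T^{2/3})$. ∎
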